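# A Short Proof of the Switching Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan studied learners which switch between requesting positive and negative data. They proved that ordinal bounds on the number of switches give a strict hierarchy under each of their three protocols. We give a shorter, self-contained proof. In the separating class, membership of a string is decided by the parity of the length of its longest common prefix with a hidden string. The learner reads the hidden string off the data, one letter at a time. One class, one learner and one lower-bound argument serve all three protocols.

## 1 Introduction

When Mendeleev predicted the element below aluminium in his table, he also suggested that the spectroscope would reveal it. Gallium was found with that instrument in 1875. A provisional theory can thus indicate which kind of observation will lead to the next one. The learner in this paper works in the same way: its current hypothesis determines which type of data it asks for.

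Gold [4] introduced learning in the limit and showed that positive data alone are weaker than positive and negative data together. Jain and Stephan [6] examined the range in between, letting the learner choose in each round which type of data to receive. Harizanov and Stephan [5] applied this model to vector spaces.

Freivalds and Smith [3] used ordinals to bound the mind changes of a learner. Ambainis, Jain and Sharma [1] studied such bounds for languages, and Luo and Schulte [8] characterized them, for learners which need not be computable, by iterated accumulation points. Jain and Stephan used ordinals to bound switches instead. Their hierarchy theorem [6, Theorem 4.1 and Corollary 4.2] states that, for ordinal notations $\alpha\succ\beta$,

$$\mathbf{NewSw}_\alpha\mathbf{Ex}\not\subseteq\mathbf{RestartSw}_\beta\mathbf{Ex}
\quad\text{and}\quad
\mathbf{BasicSw}_\alpha\mathbf{Ex}\not\subseteq\mathbf{RestartSw}_\beta\mathbf{Ex},$$

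and that each protocol has a strict hierarchy. This is the result we prove again.

Their proof, the only earlier one we know, uses unions of intervals whose endpoints carry descending ordinals. An example gives only a bound on an endpoint. The learner therefore maximizes over candidate ordinals, stores a finite set of examples and chooses among four forms of conjecture. The lower bound uses a construction with three cases, locking sequences in the sense of Blum and Blum [2], and a simulation by a second learner. The basic protocol then needs a cylindrified class and a transfer through fat texts.

The present work uses a different class, in which an example refuting the current hypothesis names the next hypothesis exactly. The learner has nothing to estimate and stores a single string. The lower bound reduces to one claim, applied repeatedly.

Several ideas are kept from [6]: descending ordinal labels with one extra final step, alternation by parity, redundant data, and an adversary who copies the learner's counter into the target. Alternation along nested sets is also the pattern of Hausdorff's difference hierarchy [7]. Claim 2 below adapts Gold's diagonal argument [4]. No result of these works is assumed.

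## 2 Preliminaries

**Notation.** A *language* is a recursive set $L\subseteq\mathbb N$, and an *index* for $L$ is a program for its characteristic function. A number has *type* $1$ for $L$ if it belongs to $L$, and type $0$ otherwise. **Types are always read modulo 2.** We write $L^r$ for the set of numbers of type $r$. A *text* for a set $A$ is an infinite sequence over $A\cup\{\#\}$ in which every member of $A$ occurs; the symbol $\#$ is a pause.

Ordinal notations are taken from Kleene's system with its well-founded partial order $\prec$. We use the standard fact that, for each notation $\alpha$, the set $\{\gamma:\gamma\preceq\alpha\}$ is recursively enumerable and linearly ordered, and its members can be compared effectively [9, 10].

**Notation from Learning Theory.** We write the requests $+$ and $-$ of [6] as $1$ and $0$.

**Definition 2.1** (Jain and Stephan [6]). In round $k=0,1,\ldots$, a learner requests a type $r_k$, receives an answer $x_k\in L^{r_k}\cup\{\#\}$ from a *teacher for $L$*, and outputs a hypothesis. A *switch* occurs when $r_{k+1}\neq r_k$. The teacher obeys one of the following protocols.

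(a) *Basic.* There are texts $T_0,T_1$ for $L^0,L^1$ such that $x_k=T_{r_k}(k)$ for all $k$.

(b) *Restart.* There are texts $T_0,T_1$ for $L^0,L^1$ such that each $x_k$ is the first unused entry of $T_{r_k}$.

(c) *Newtext.* If there are only finitely many switches, then the answers after the last switch (all answers, if there is no switch) form a text for $L^r$, where $r$ is the final request.

A learner *learns* a class $\mathcal L$ under a protocol if, for every $L\in\mathcal L$ and every teacher for $L$ obeying that protocol, its hypotheses converge to an index for $L$.

**Definition 2.2** (Jain and Stephan [6]). A learner learns $\mathcal L$ *with bound $\alpha$* if, in all these runs, it also maintains a counter which starts at $\alpha$, decreases with respect to $\prec$ at every switch, and is otherwise unchanged. The classes so learned by computable learners under the three protocols form $\mathbf{BasicSw}_\alpha\mathbf{Ex}$, $\mathbf{RestartSw}_\alpha\mathbf{Ex}$ and $\mathbf{NewSw}_\alpha\mathbf{Ex}$.

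A *history* is a finite sequence $\sigma$ of answers. For a given learner, $r(\sigma)$ and $c(\sigma)$ denote its request and counter in the round following $\sigma$. The history *fits* $L$ if each of its answers is $\#$ or has, for $L$, the type which was requested. A history counts as an extension of itself.

## 3 Basic Properties of the Protocols

The protocols enter the proof only through the following two observations.

**Proposition 3.1.** *Under each of the three protocols:*

(a) *If a learner eventually requests only type $r$ from a teacher for $L$, then all but finitely many members of $L^r$ arrive after any given round.*

(b) *If $\sigma$ fits $L$ and $T$ is a text for $L^{r(\sigma)}$, then some teacher for $L$ gives the answers $\sigma$ and then follows $T$ for as long as no further switch occurs.*

**Proof.** (a) From some round on, the answers form a tail of a text for $L^r$.

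(b) A newtext teacher answers as prescribed and begins a new text at every later switch. For the other protocols, begin each $T_i$ with the answers in $\sigma$ to requests of type $i$. In the basic case, keep these answers at their positions in $\sigma$ and put $\#$ at the other positions below $|\sigma|$. Continue $T_{r(\sigma)}$ with $T$, and the other sequence with any text for $L^{r(\sigma)+1}$. ∎

By (b), a learner with an ordinal bound obeys the counter rules along every history which fits a language of its class.

## 4 The Hierarchy of Switch Bounds

**Theorem 4.1.** *For every notation $\alpha$ there is a class $\mathcal L_\alpha$ such that, under each of the three protocols, a computable learner learns $\mathcal L_\alpha$ with bound $\alpha$, and no learner, computable or not, learns it with a bound $\beta\prec\alpha$.*

**Proof.** A *string* is a finite sequence of natural numbers, called its *letters*. We identify data with strings by a computable bijection, and write $x\wedge t$ for the longest common prefix of $x$ and $t$.

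Fix a computable map $\mathrm{od}$ from the letters onto $\{\gamma:\gamma\preceq\alpha\}$ which takes each value infinitely often. Call $a_1\ldots a_n$ *descending* if

$$\alpha\succ\mathrm{od}(a_1)\succ\cdots\succ\mathrm{od}(a_n).$$

This property is decidable, and the empty string has it. Let

$$L_t=\{x:|x\wedge t|\text{ is odd}\},\qquad
\mathcal L_\alpha=\{L_t:\text{every proper prefix of }t\text{ is descending}\}.$$

Thus the type of $x$ for $L_t$ is $|x\wedge t|$. Fix any one of the protocols.

**Claim 1.** *A computable learner learns $\mathcal L_\alpha$ with bound $\alpha$.*

**Proof of Claim.** The learner stores a string $s$, initially empty. It starts with request $1$ and counter $\alpha$.

*Construction.* On receiving an answer $x$:

1. If $s$ is descending and $x$ is a string beginning with $sa$ for some letter $a$, replace $s$ by $sa$. If this replacement leaves $s$ descending, also switch and set the counter to $\mathrm{od}(a)$.
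2. Output an index for $L_s$, computed from $s$ alone.

*Verification.* While $s$ is descending, the request is $|s|+1$ and the counter is the $\mathrm{od}$-value of the last letter of $s$, or $\alpha$ if $s$ is empty. So the counter rules hold on all inputs.

Let the target be $L_t$, where all proper prefixes of $t$ are descending. Then $s$ remains a prefix of $t$. Indeed, if an answer $x$ turned a prefix $s$ into a non-prefix $sa$, then $x\wedge t=s$. So $x$ would have type $|s|$, although type $|s|+1$ was requested.

Hence $s$ reaches a final value. Suppose that this value is not $t$, so that some $sa$ is a prefix of $t$. Then $s$ is descending and the learner requests type $|s|+1$ forever. For all letters $b$ but at most one, $sab\wedge t=sa$, so $sab$ has that type. By Proposition 3.1(a), one of these strings arrives after $s$ has become final. It makes $s$ grow, a contradiction. So the final value is $t$. □

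For the lower bound, note the following immediate consequence of the definition of $L_t$.

> (∗) In passing from $L_s$ to $L_{sa}$, the strings beginning with $sa$ change their type from $|s|$ to $|s|+1$. All other strings keep their type.

Given $s$ and a history fitting $L_s$, call a letter $a$ *fresh* if no answer in the history begins with $sa$. All but finitely many letters are fresh, and for fresh $a$ the history also fits $L_{sa}$. Now let $\mathbf M$ be any learner which learns $\mathcal L_\alpha$.

**Claim 2.** *If $s$ is descending and $\sigma$ fits $L_s$, then some extension $\tau$ of $\sigma$ fits $L_s$ and has $r(\tau)=|s|+1$.*

**Proof of Claim.** Suppose not, and let $A$ be the infinite set $L_s^{|s|}$. Then, from $\sigma$ on, $\mathbf M$ requests type $|s|$ as long as the answers come from $A\cup\{\#\}$. By (∗), $L_{sa}^{|s|}$ is a proper subset of $A$ for every $a$.

Extend $\sigma$ in stages. In stage $k$, first append the $k$-th member of $A$. Then choose a letter $a$ which is fresh for the current history, and follow a text for $L_{sa}^{|s|}$ until $\mathbf M$ conjectures $L_{sa}$. This must happen: otherwise, by Proposition 3.1(b), $\mathbf M$ would fail with a teacher for $L_{sa}\in\mathcal L_\alpha$.

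Together the stages append a text for $A$ to $\sigma$ and cause no switch. By Proposition 3.1(b), this is a run with a teacher for $L_s\in\mathcal L_\alpha$. But $\mathbf M$ makes a wrong conjecture in every stage, a contradiction. □

Finally, suppose that $\mathbf M$ has a bound $\beta\prec\alpha$. We construct letters $a_1,a_2,\ldots$ and histories $\sigma_0,\sigma_1,\ldots$ such that $\sigma_n$ fits $L_{a_1\ldots a_n}$, $r(\sigma_n)=n+1$, and

$$\alpha\succ\mathrm{od}(a_1)\succ\cdots\succ\mathrm{od}(a_n)\succ c(\sigma_n).$$

Claim 2, applied to the empty string and the empty history, gives $\sigma_0$; here $c(\sigma_0)\preceq\beta\prec\alpha$.

Given $\sigma_n$, choose a fresh letter $a_{n+1}$ with $\mathrm{od}(a_{n+1})=c(\sigma_n)$. Then $s=a_1\ldots a_{n+1}$ is descending and $\sigma_n$ fits $L_s$. Claim 2 extends $\sigma_n$ to a history $\sigma_{n+1}$ which fits $L_s$ and has request $n+2$. The request has changed, so

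$$c(\sigma_{n+1})\prec c(\sigma_n)=\mathrm{od}(a_{n+1}),$$

as required. The notations $\mathrm{od}(a_n)$ thus descend forever, which is impossible. ∎

**Corollary 4.2.** *Let $\alpha\succ\beta$ and $\mathbf X,\mathbf Y\in\{\mathbf{Basic},\mathbf{New},\mathbf{Restart}\}$. Then $\mathbf{XSw}_\alpha\mathbf{Ex}\not\subseteq\mathbf{YSw}_\beta\mathbf{Ex}$. Moreover, $\mathbf{XSw}_\beta\mathbf{Ex}$ is properly contained in $\mathbf{XSw}_\alpha\mathbf{Ex}$.*

**Proof.** The class $\mathcal L_\alpha$ witnesses every non-inclusion. For the inclusion, a learner with bound $\beta$ can display the counter value $\alpha$ until its first switch. ∎

## 5 Conclusion

The hierarchy theorem of Jain and Stephan follows from one feature of the languages $L_s$: the step to $L_{sa}$ is witnessed only by data of type $|s|+1$, and every witness names $a$. The first property forces the switches, and the second makes the learner immediate.

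The lower bound never uses syntactic convergence or the kind of index being output. It therefore also holds for behaviourally correct learners which output enumeration indices. Since $L_s$ and $L_{sa}$ differ on infinitely many strings, it remains true when each hypothesis may make finitely many errors. For this, each stage in Claim 2 waits for a finite variant of $L_{sa}$.
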